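# When Does the Random Projection Ensemble EDA Converge? Haar versus Gaussian Projections and a Critical Ensemble Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random projection ensemble EDA of Kabán, Bootkrajang, and Durrant builds its search distribution from $M$ random $k$-dimensional projections of a $d$-dimensional space. Gaussian and orthonormal (Haar) projections give nearly the same covariance estimate for large $d$. We ask whether they give the same optimiser, and show that they do not. We study the non-elitist algorithm with a finite population on smooth strongly convex functions. With Haar projections it converges almost surely to a nonoptimal point, for all $k<d$ and all $M$. For Gaussian projections with the unbiased sample covariance, we fix $k$ and the population, and let $d$ grow with $d/(kM)$ tending to a finite limit. There is then an explicit critical ensemble size. Below it convergence is premature. Above it convergence is linear, provided that the population is large enough. In the further limit of large populations we find the exact worst-case rate for every condition number above 2. In that limit we also find the exact rate on quadratics whose spectra converge without small outliers, apart from one boundary case.

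**Keywords**

Estimation of distribution algorithms, random projections, premature convergence, convergence rates

## 1 Introduction

Estimation of distribution algorithms (EDAs) search by fitting a distribution to the fittest individuals and sampling from the fit. When the population is small compared with the dimension $d$, the fitted covariance is singular. Kabán et al. (2016) overcame this by fitting and sampling in $M$ random projections of dimension $k$ and combining the results, building on an estimator of Marzetta et al. (2011).

Their analysis concerns a single generation, and it suggests two conclusions. The first is that Gaussian and Haar projections are interchangeable for large $d$ and small $k$, as they also observed in practice. The second is that $M$ must be at least $d/k$, so that the projections span the space. However, a substantial reduction in the distance to the optimum takes of the order of $d$ generations, so effects of relative size $1/d$ can decide the outcome. This raises our question: *for which ensembles does the algorithm reach the optimum, and how fast?*

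It is well known that Gaussian EDAs lose variance on slopes (González et al., 2002; Grahl et al., 2005), and that enlarging the variance is a remedy (Grahl et al., 2006). The closest work on the ensemble is by Sanyang and Kabán (2019), who showed that heavy-tailed projections enlarge the search covariance and used this to design new variants.

Convergence theory is more developed for evolution strategies (ES). Touré et al. (2023) proved that growth of the step size on linear functions yields an asymptotic linear rate on smooth scaling-invariant functions, without determining its sign. Gissler (2026) obtained a positive rate for small learning rates and large damping, and Gissler (2024) proved linear convergence of CMA-ES on ellipsoidal functions. Morinaga et al. (2024) bounded the order of the rate of the (1+1)-ES on smooth strongly convex functions. Kimura and Akimoto (2026) treated a full-covariance update with an infinite population, under an assumption on the conditioning of the iterates. Explicit rates for a self-adaptive ES on quadratics were derived by Beyer and Melkozerov (2014) from approximate mean value dynamics. We know of no earlier convergence theorem for the ensemble EDA.

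Our results are for the non-elitist algorithm on smooth strongly convex functions.

- With Haar projections, convergence is almost surely premature (Theorem 1).
- With Gaussian projections, the unbiased sample covariance, fixed $k$, a fixed and sufficiently large population, and large $d$, a critical ensemble size separates premature from linear convergence (Theorem 2). For large populations it approaches $\kappa d/(k(k+1-\kappa))$, where $\kappa\in(0,1)$ depends only on the selection ratio. This is smaller than $d/k$.
- Above the critical size we bound the rate from both sides (Theorems 2 and 3). Write $\beta=\lim d/(kM)$. For condition number $\chi>2$, in the limit of large $d$ and then large populations, the worst-case decrease of the log-distance per $d$ generations is exactly

$$\frac{k+1-\kappa(1+\beta)}{(1+\beta)\chi-2}. \tag{1}$$

Section 2 sets up the algorithm and explains why the ensembles differ. Section 3 contains the analysis, and Section 4 derives Eq. (1) and other consequences for the parameters. Section 5 lists what remains open.

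## 2 The Variance Budget of One Generation

Let $1\le k<d$ and $2\le N'<N$, and put $n=N'-1$. The state consists of a mean $\mu$ and a nonzero positive semi-definite matrix $\Sigma$. The initial state is arbitrary, with $\mu$ not optimal.

**Algorithm 1** (one generation of the method of Kabán et al., 2016)

1. Draw fresh independent $k\times d$ matrices $R_1,\dots,R_M$. They are either *Gaussian*, with i.i.d. $\mathcal N(0,1/d)$ entries, or *Haar*, with uniformly oriented orthonormal rows.
2. For $j=1,\dots,N$, draw independent $y_{ij}\sim\mathcal N(0,\alpha R_i\Sigma R_i^T)$ and form the individual $\mu+\sqrt{d/(kM)}\sum_i R_i^Ty_{ij}$.
3. Select the $N'$ individuals with the smallest values of $f$. Return their mean $\mu^+$ and their sample covariance $\Sigma^+$, with divisor $n$.

Here $\alpha>0$. The unbiased estimate corresponds to $\alpha=1$, and maximum likelihood to $\alpha=n/N'$. We do not require $M\ge d/k$.

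The algorithm uses only comparisons, so we may rescale $f$ and assume that its minimum is $f(0)=0$. We consider two classes, with $\lambda,L>0$ fixed:

- **(F)** $f\in C^2$ and $\lambda I\preccurlyeq\nabla^2f\preccurlyeq I$. Here we set $L=1$.
- **(Q)** $f(x)=\frac12x^THx$, with $\mathrm{Tr}\,H=d$ and $\lambda I\preccurlyeq H\preccurlyeq LI$.

Write $\sigma^2=\mathrm{Tr}\,\Sigma/d$, $S=\Sigma/\mathrm{Tr}\,\Sigma$, and $e=\nabla f(\mu)/|\nabla f(\mu)|$. Given the projections, the individuals are $\mu+\sigma x_j$, with $x_j$ i.i.d. $\mathcal N(0,C)$ and

$$C=\frac{\alpha d^2}{kM}\sum_{i=1}^M R_i^TR_iSR_i^TR_i. \tag{2}$$

For $M=\infty$ we replace $C$ by its expectation. We call convergence *premature* if $\sigma_t\to0$ and $\mu_t$ tends to a nonzero limit. The *speed* up to generation $t$ is $\varphi_t=-(d/t)\log|\mu_t|$.

Note that $e^TCe>0$ almost surely (a.s.). Indeed, if $z$ is an eigenvector of $S$ with a positive eigenvalue, then in both ensembles $z^TR^TRe$ is a nonzero rational function of a Gaussian matrix. In particular, ties have probability zero and $\Sigma^+\ne0$ a.s.

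For Haar matrices, $R^TR$ is a projector with mean $(k/d)I$. For Gaussian matrices, Lemma 2 of Kabán et al. (2016) gives $\mathrm EC=\alpha(I+(k+1)S)$. Hence

$$\mathrm E\,\mathrm{Tr}\,C=\alpha d\quad\text{(Haar)},\qquad \mathrm E\,\mathrm{Tr}\,C=\alpha(d+k+1)\quad\text{(Gaussian)}. \tag{3}$$

Now consider what selection removes. Take the $N'$ smallest of $N$ independent standard normals. Let $-c<0$ be their expected mean, and let $1-\kappa$ be their expected sample variance. Given the next order statistic, they form an i.i.d. sample from a truncated normal, whose variance is below 1. So $0<\kappa<1$.

Suppose that individuals are ranked by $e^Tx$. Write $x=\zeta u+y$, where $u=Ce/\sqrt{e^TCe}$ and $\zeta=e^Tx/\sqrt{e^TCe}$. Given $C$, the variable $\zeta$ is standard normal and independent of $y$, and selection sees only $\zeta$. Therefore

$$\mathrm E[\mathrm{Tr}\,\Sigma^+/\sigma^2\mid C]=\mathrm{Tr}\,C-\kappa|u|^2. \tag{4}$$

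The extra $k+1$ in Eq. (3) is insignificant for covariance estimation, but it is all that offsets the loss in Eq. (4).

## 3 Analysis of the Algorithm over Many Generations

### 3.1 Ensembles That Do Not Inflate the Variance

In this subsection all parameters are fixed. We start with a criterion for premature convergence.

**LEMMA 1:** *Let $\theta\in(0,1]$ and $\eta\in(0,1)$. Suppose that a function $U$ of the state satisfies $\sigma^\theta\le U\le3\sigma^\theta$, and that $\mathrm EU^+\le(1-\eta)U$ whenever $\sigma\le\eta|\mu|$. Then convergence is a.s. premature.*

PROOF: First suppose that $\sigma_0\le\epsilon|\mu_0|$. Let $T$ be the first time at which $\sigma_t>\eta|\mu_0|/2$ or $|\mu_t-\mu_0|>|\mu_0|/2$. The hypothesis applies before $T$, so $\mathrm E[U_t1_{t\le T}]\le(1-\eta)^tU_0$. By Eq. (3), $\mathrm E|\mu^+-\mu|^\theta\le K\sigma^\theta$ for a constant $K$. Thus

$$\mathrm E\sum_{t\le T}\left(\sigma_t^\theta+|\mu_{t+1}-\mu_t|^\theta\right)\le K'\epsilon^\theta|\mu_0|^\theta.$$

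If $T<\infty$, the sum is at least $(\eta|\mu_0|/2)^\theta$. So for small $\epsilon$, with probability at least $1/2$, we have $T=\infty$ and a finite sum. Convergence is then premature.

Now take any state, and write $x_j=C^{1/2}z_j$ with $z_j$ standard normal. Let $z$ be a leading unit eigenvector of $C$ with $z^T\mu\ge0$. With a probability $p_0>0$ that does not depend on the state, all the $z_j$ lie within $\epsilon'$ of $z$. In that case

$$|\mu^+|\ge(1-\epsilon')\sigma\|C\|^{1/2},\qquad \sigma^+\le2\epsilon'\sigma\|C\|^{1/2},$$

so $\sigma^+\le\epsilon|\mu^+|$ if $\epsilon'$ is small. The conditional probability of premature convergence is therefore at least $p_0/2$ at all times. Lévy's zero-one law completes the proof. ■

**THEOREM 1 (PREMATURE CONVERGENCE):** *Let $f$ be in (F) or (Q), and let $1\le M\le\infty$. Suppose that the projections are Haar with $\alpha\le1$, or Gaussian with $\alpha(d+k+1)\le d$. Then convergence is a.s. premature.*

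PROOF: We apply Lemma 1 with $U=\sigma$. If no $\eta$ works, then by Jensen's inequality there are states with $\sigma/|\mu|\to0$ and $\liminf\mathrm E(\sigma^+/\sigma)^2\ge1$. Pass to a subsequence along which $(S,e)$ converges, and use the same $R_i$ and $z_j$ for all these states. Then the $x_j$ converge a.s.

Individuals are ranked by $Y(x)=[f(\mu+\sigma x)-f(\mu)]/(\sigma|\nabla f(\mu)|)$, and

$$|Y(x)-e^Tx|\le L\sigma|x|^2/(2\lambda|\mu|).$$

The limiting values of $e^Tx_j$ are a.s. distinct, so the selected set eventually agrees with that of the limiting linear ranking. The variables $(\sigma^+/\sigma)^2$ are bounded in $L^2$. By Eqs. (3) and (4), their expectations tend to $d^{-1}\mathrm E[\mathrm{Tr}\,C-\kappa|u|^2]<1$, a contradiction. ■

The theorem does not say when the search stalls. This may happen after any practical budget, so there is no conflict with the observations of Kabán et al. (2016).

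### 3.2 Gaussian Ensembles in High Dimensions

From now on the projections are Gaussian and $\alpha=1$. We fix $k,N,N'$ and let $d\to\infty$ with $d/(kM)\to\beta\in[0,\infty)$. Define

$$b=1+\beta\left(1+\frac{k+1}{n}\right),\qquad v=\frac{b+\beta}{2n},\qquad g=\frac{k+1-\kappa b}{2}-v. \tag{5}$$

We will see that $b$ is the mean squared eigenvalue of $C$, and that $g/d$ and $v/d$ are the drift and variance of $\log\sigma$ on a slope. We also use two functions of the state:

$$s=\min\left\{\frac{d\sigma}{|\nabla f(\mu)|},\sqrt d\right\},\qquad \delta=\left|\mathrm{Tr}\,S^2-\frac1n\right|+|Se|\le2. \tag{6}$$

The first is a truncation of the normalised step size of ES theory (Beyer, 2001; Akimoto et al., 2020). The second measures how atypical the shape of $\Sigma$ is.

Constants $K$ do not depend on $d$, on $f$, or on the state. For a quantity generated in one step, $X=O(y)$ means $\|X\|_p\le K_py$ for every $p<\infty$. We write $X\prec y$ if $X=O(d^\epsilon y)$ for every $\epsilon>0$.

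A function of the state is *negligible* if its absolute value is at most $o(1)(1+s^2)+Kd^{1/3}\delta$. The symbol $\simeq$ denotes equality up to a negligible term. We use two facts:

- A term $\prec(1+s)\delta+(1+s)^2d^{-1/2}$ is negligible, by the inequality of arithmetic and geometric means.
- At states with $s>d^{1/3}$, any term $O(\sqrt d)$ is negligible.

We also need three published results, whose constants do not depend on the number of variables.

- **(T1)** A polynomial $P$ of degree at most 8 in independent Gaussians satisfies $\|P\|_p\le K_p\|P\|_1$ (Janson, 1997, Chapter 5). If $P\neq0$, then $\Pr\{|P|\le\epsilon\|P\|_1\}\le K\epsilon^{1/8}$ (Carbery and Wright, 2001).
- **(T2)** For a standard normal vector $z$ and a $C^1$ function $\rho$, we have $\|\rho(z)-\mathrm E\rho(z)\|_p\le K_p\|\,|\nabla\rho(z)|\,\|_p$ (Pisier, 1986).
- **(T3)** The norm of an $m\times d$ standard Gaussian matrix exceeds $\sqrt m+\sqrt d+t$ with probability at most $\exp(-t^2/2)$ (Rudelson and Vershynin, 2010).

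#### 3.2.1 One Generation

Below, $z$ is a unit vector and $B\succcurlyeq0$ is a matrix with $\|B\|\le K$. Both are fixed before the generation is drawn.

**LEMMA 2 (THE ENSEMBLE COVARIANCE):** *We have $\|C\|\prec1$, $\mathrm{Tr}\,C^2=O(d)$, and*

$$z^TCz=1+(k+1)z^TSz+O(d^{-1/2}),\qquad \mathrm{Tr}(CB)=\mathrm{Tr}\,B+O(\sqrt d).$$

*Moreover, up to errors $O(\delta)+o(1)$,*

$$\mathrm E|Ce|^2=b,\qquad \tfrac1d\mathrm E\,\mathrm{Tr}(C^2B)=\tfrac bd\mathrm{Tr}\,B,\qquad \tfrac1d\mathrm{Var}(\mathrm{Tr}\,C)=2\beta/n.$$

PROOF: The case $M=\infty$ is immediate. Otherwise $C=(kM)^{-1}\sum_iW_i$, where the $W_i$ are independent copies of $W=G^TAG$, with $G=\sqrt dR$ and $A=GSG^T$. The entries of $A$ are Gaussian quadratic and bilinear forms, so

$$\mathrm E\,\mathrm{Tr}\,A=k,\qquad\mathrm{Var}(\mathrm{Tr}\,A)=2k\,\mathrm{Tr}\,S^2,\qquad \mathrm E\,\mathrm{Tr}\,A^2=k\left(1+(k+1)\mathrm{Tr}\,S^2\right).$$

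Also $A=O(1)$, $Gz=O(1)$, and $GBG^T=(\mathrm{Tr}\,B)I_k+O(\sqrt d)$. Hence $z^TWz=O(1)$ and $\mathrm{Tr}(WB)=\mathrm{Tr}\,A\,\mathrm{Tr}\,B+O(\sqrt d)$. Since $M\ge d/K$, summing variances and applying (T1) gives the claims about $z^TCz$, $\mathrm{Tr}(CB)$, and $\mathrm{Var}(\mathrm{Tr}\,C)$.

Next, $\mathrm EC^2=(1-1/M)(\mathrm EC)^2+\mathrm EW^2/(k^2M)$, and

$$z^TW^2z=d\,(Gz)^TA^2(Gz)+O(\sqrt d).$$

Replacing $S$ by $(I-zz^T)S(I-zz^T)$ changes $A$ by $O(|Sz|)$ and makes it independent of $Gz$. So $\mathrm E(Gz)^TA^2(Gz)=\mathrm E\,\mathrm{Tr}\,A^2+O(|Sz|)$, and

$$\mathrm E|Cz|^2=b+O(|Sz|+\delta)+o(1).$$

Taking $z=e$ gives $\mathrm E|Ce|^2$. Summing over an eigenbasis $(z_i)$ of $B$, and using $\sum_i|Sz_i|\le\sqrt d$, gives $\mathrm E\,\mathrm{Tr}(C^2B)$. Then (T1) gives $\mathrm{Tr}\,C^2=O(d)$.

Finally, $C\preccurlyeq(\max_i\mathrm{Tr}\,A_i)(kM)^{-1}\sum_iG_i^TG_i$. If $M\le2d$, the maximum is $\prec1$, and the remaining factor has norm $O(1)$ by (T3). For larger $M$, split the ensemble into groups of sizes between $d$ and $2d$ and use the triangle inequality. ■

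Put $\xi=(\mu^+-\mu)/\sigma$ and $\ell=\log(\sigma^+/\sigma)$. The next lemma is proved in the Appendix.

**LEMMA 3 (ONE GENERATION):** *We have $\ell=O(d^{-1/2})$, $\exp\ell=O(1)$, $z^T\xi=O(1)$, $\xi^TB\xi=\mathrm{Tr}\,B/N'+O(\sqrt d)$, and $\delta^+=O((1+s)d^{-1/2})$. Moreover,*

$$\mathrm Ez^T\xi\simeq-cz^Te,\qquad d\,\mathrm E\ell\simeq g-\tfrac12bc\vartheta s,\qquad d\,\mathrm E\ell^2\simeq v. \tag{7}$$

*Here $\vartheta\in[\vartheta_0,1]$ depends on the state, with $\vartheta_0=\lambda$ in class (F) and $\vartheta_0=1$ in class (Q).*

The term $-\frac12bc\vartheta s$ arises because curvature favours short steps. It acts as a step-size control, and a finite ensemble amplifies it by the factor $b$.

#### 3.2.2 Time Averages

Let $F$ be either $f$ or a quadratic form $x^TBx$. For a fixed $a>0$, put $q=F(\mu)/(d\sigma)^2$ and $w=q/(a+q)$.

**LEMMA 4:** *The quantity $X=\log(a+q)$ satisfies $d\,\mathrm E[X^+-X]\simeq\mathcal D$, where*

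$$\mathcal D=\frac{\Theta-c\,e^T\nabla F(\mu)/(d\sigma)}{a+q}+w(bc\vartheta s-2g)+2vw(1-w). \tag{8}$$

*Here $\Theta=\mathrm{Tr}\,B/(dN')$ for $F=x^TBx$, and $0\le\Theta\le1/(2N')$ for $F=f$.*

PROOF: For later use we first allow any $a\ge1/d$. Let $\tilde q=F(\mu^+)/(d\sigma)^2$ and $\Delta=(\tilde q-q)/(a+q)$. Since $F\ge0$ has a bounded Hessian, $|\nabla F|^2\le KF$. Taylor's formula and Lemma 3 give

$$\Delta=O(r),\qquad r=\frac{1+\sqrt q}{d(a+q)}.$$

Also $\sqrt F$ is Lipschitz, so $(1+\Delta)^{-1}\le(1+K|\xi|/(d\sqrt a))^2=O(1)$. Hence $\log(1+\Delta)=\Delta+O(r^2)$.

Next, $q^+=\tilde q\exp(-2\ell)$. With $\tilde w=\tilde q/(a+\tilde q)$, expansion in $\ell$ gives

$$X^+-X=\log(1+\Delta)-2\tilde w\ell+2\tilde w(1-\tilde w)\ell^2+O(d^{-3/2}).$$

Since $|\tilde w-w|\le|\Delta|$, we obtain, uniformly in $a\ge1/d$,

$$\mathrm E[X^+-X]=\mathrm E\Delta-2w\mathrm E\ell+2w(1-w)\mathrm E\ell^2+O(r^2+rd^{-1/2}+d^{-3/2}). \tag{9}$$

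For fixed $a$ we have $r=O(1/d)$. Substitute Eq. (7), and evaluate the Taylor remainder in $\mathrm E\Delta$ by the estimate for $\xi^TB\xi$. For $F=f$ in class (F), use that the remainder of $f$ lies in $[0,\sigma^2|\xi|^2/2]$. ■

Terms $O(\sqrt d)$ are negligible when $s=\sqrt d$. So in bounding $\mathcal D$ below we may assume that $s=d\sigma/|\nabla f(\mu)|$.

Write $\langle\cdot\rangle_t$ for the average over the first $t$ generations. In statements about whole runs, $o(1)$ denotes a term whose absolute value has, a.s., an upper limit in $t$ at most some deterministic $\eta_d$, where $\eta_d\to0$.

**LEMMA 5 (TIME AVERAGES):** *If $g>0$ and $d$ is large, then $\limsup_t\langle s^2\rangle_t\le K$ a.s., and for each $F$ and $a$ as above,*

$$\varphi_t=\tfrac12bc\langle\vartheta s\rangle_t-g+o(1),\qquad\langle\mathcal D\rangle_t=o(1). \tag{10}$$

PROOF: Suppose that an adapted process $X_t$ has increments bounded in $L^2$, and that $d\,\mathrm E_t[X_{t+1}-X_t]\le D_t$ up to a negligible term. Write

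$$\delta_t=(\delta_t-\delta_{t+1})+(\delta_{t+1}-\mathrm E_t\delta_{t+1})+\mathrm E_t\delta_{t+1}.$$

The first term telescopes, the second is a martingale difference, and the third is $O((1+s_t)d^{-1/2})$. The strong law for martingales gives

$$d(X_{t+1}-X_t)\le D_t+\eta_d(1+s_t^2)+Z_{t+1}-Z_t,\qquad Z_t/t\to0\ \text{a.s.} \tag{11}$$

Take $F=|x|^2$ and $a=1$. As $q\to\infty$, we have $s\to0$ and $\mathcal D\to-2g<0$. So for large $d$, the sum $\mathcal D+\eta_d(1+s^2)$ is negative whenever $X$ exceeds some $K_0$. It is also bounded for fixed $d$. Sum Eq. (11) from the last time at which $X\le K_0$, or from time 0 if there is none. This bounds $X_t$ by a constant plus $2\max_{j\le t}|Z_j|$, so $X_t/t\to0$.

For a fixed selected set, $|\mu^+/\sigma|^2$ is a Gaussian polynomial of degree at most 6 (see the Appendix), with mean at least $d/N'$. By (T1) and a union bound, $\Pr\{|\mu^+|\le\epsilon\sigma\}\le K\epsilon^{1/4}$. Apply the Borel–Cantelli lemma to this bound and to $\ell$. Together with $X_t/t\to0$, this shows that $t^{-1}\log(|\mu_t|/\sigma_t)\to0$ a.s. Consequently $t^{-1}\log(a+q_t)\to0$ for every $F$ and $a$.

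Now keep $F=|x|^2$ and take $a=a_0/d$, with $a_0\ge1$. For large $d$,

$$d\,\mathrm E\Delta\ge\frac{1/(2N')-K\sqrt q}{a+q},\qquad dr^2\le\frac{2(1/a_0+1/d)}{a+q},\qquad \sqrt d\,r=\frac{1+\sqrt q}{\sqrt d\,(a+q)}.$$

Fix $a_0$ large. Then $a+q$ is within constant factors of $s^{-2}$, and $\sqrt q/(a+q)\le Ks$. By Eqs. (7) and (9), $d\,\mathrm E[X^+-X]\ge s^2/K-K$ up to a negligible term. Applying Eq. (11) to $-X$ and averaging yields $\limsup_t\langle s^2\rangle_t\le K$.

The error terms in Eq. (11) therefore average to $o(1)$. Applying it to $\pm\log\sigma$ and to $\pm\log(a+q)$ proves Eq. (10). ■

#### 3.2.3 The Critical Ensemble Size

The sign of $g$ now plays the role that step-size growth on linear functions plays in Touré et al. (2023).

**THEOREM 2 (CRITICAL ENSEMBLE SIZE):** *In the setting of Section 3.2, the following hold for all sufficiently large $d$, uniformly over $f$ in (F) or (Q) and over initial states.*

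*(a) If $g<0$, convergence is a.s. premature.*

*(b) Let $g>0$, $\epsilon\in(0,1)$, and $\lambda'=(1-\epsilon)\lambda$. If*

$$\epsilon\,\vartheta_0c^2N'(b-2\lambda')\ge g+v, \tag{12}$$

*then $\mu_t\to0$ linearly a.s., with $\varphi_t\ge 2g\lambda'/(b-2\lambda')-o(1)$.*

Some $\epsilon$ satisfies Eq. (12) whenever $2\vartheta_0c^2N'>k+1$. Also, writing $\kappa'=\kappa+1/n$, we have $g>0$ exactly when

$$\beta<\beta_c:=\frac{k+1-\kappa'}{\kappa'\left(1+(k+1)/n\right)+1/n}. \tag{13}$$

The critical ensemble size is thus $M_c=d/(k\beta_c)$.

PROOF OF THEOREM 2: (a) Let $U=\sigma^\theta(1+d^{-3/5}\delta)$, and consider states with $\sigma\le\lambda|\mu|/d$, so that $s\le1$. We have $\exp(\theta\ell)\le1+\theta\ell+\theta^2\ell^2(1+\exp\ell)$. Lemma 3 then gives

$$\mathrm EU^+/\sigma^\theta\le1+\theta\,(g+K\theta+o(1))/d+Kd^{-2/3}\delta+Kd^{-11/10}.$$

Fix $\theta$ so small that $g+K\theta<0$. For large $d$, the right-hand side is at most $(1-\eta)(1+d^{-3/5}\delta)$ for some $\eta\in(0,\lambda/d)$. Lemma 1 applies.

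(b) Take $F=f$ and $a=1/(4N'(g+v))$. Since $1-w=a/(a+q)$, Eq. (8) gives

$$\mathcal D\le bc\vartheta s-2g+\frac{1/N'-c/s-abc\vartheta s}{a+q}.$$

Strong convexity gives $|\nabla f|^2\ge2\lambda f$, so $1/s\ge2\lambda\vartheta sq$. Apply this to the fraction $1-\epsilon$ of the term $c/s$:

$$\mathcal D\le(b-2\lambda')c\vartheta s-2g+\frac{1/N'-\epsilon c/s-a(b-2\lambda')c\vartheta s}{a+q}.$$

The two subtracted terms in the numerator sum to at least $2c\sqrt{\epsilon a(b-2\lambda')\vartheta_0}$. By Eq. (12), this is at least $1/N'$, so the fraction is nonpositive. The second part of Eq. (10) now gives $c\langle\vartheta s\rangle_t\ge2g/(b-2\lambda')-o(1)$, and the first part gives the claim. ■

#### 3.2.4 The Speed on Quadratic Functions

Consider a sequence of functions in (Q) whose empirical eigenvalue distributions converge weakly to a measure $\nu$. We assume that there are no small outliers: the smallest eigenvalue tends to $\min\operatorname{supp}\nu$, which we now call $\lambda$. For $g>0$, put $\psi_s(h)=(2h-b)cs+2g$ and

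$$s_*=\sup\left\{s>0:\ \psi_s(\lambda)>0,\ \ s^2\!\int\frac{h^2\,\nu(dh)}{\psi_s(h)}<N'\right\},\qquad\varphi_*=\tfrac12bcs_*-g. \tag{14}$$

Since $\psi_s(h)/s$ strictly decreases in $s$, this set is a nonempty bounded interval. Equation (14) is analogous to the steady-state eigenvalue problem of Beyer and Melkozerov (2014). Here it controls the stochastic algorithm itself.

**THEOREM 3 (SPEED ON QUADRATICS):** *In the setting of Section 3.2, with $g>0$ and the above assumptions on the spectrum,*

$$\varphi_*-\frac{v}{4g}(\varphi_*+g)-o(1)\ \le\ \varphi_t\ \le\ \varphi_*+o(1). \tag{15}$$

PROOF: Write $q_B=\mu^TB\mu/(d\sigma)^2$. If $B$ commutes with $H$, Eq. (8) becomes

$$\mathcal D=\frac{\mathrm{Tr}\,B/(dN')-q_{B\psi_s(H)}}{a+q_B}+2vw(1-w),\qquad\text{and}\qquad q_{H^2}=s^{-2}. \tag{16}$$

By Eq. (10), it suffices to bound $\langle s\rangle_t$.

*Lower bound.* Fix $s_0\in(0,s_*)$. Take $B=H^2\psi_{s_0}(H)^{-1}$ and $a=1/(2gs_0^2)$. For large $d$, this $B$ is positive and bounded, and $\mathrm{Tr}\,B/(dN')\le s_0^{-2}$. From $\psi_s=(s/s_0)\psi_{s_0}-2g(s/s_0-1)$ we get

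$$q_{B\psi_s(H)}=\frac1{ss_0}-2g\left(\frac s{s_0}-1\right)q_B.$$

Since $1-s_0/s\le s/s_0-1$, the numerator in Eq. (16) is at most $2g(s/s_0-1)(a+q_B)$. Thus $\mathcal D\le2g(s/s_0-1)+v/2$. By Eq. (10), $\langle s\rangle_t\ge s_0(1-v/(4g))-o(1)$. Now let $s_0\uparrow s_*$.

*Upper bound.* Let $\bar s=\limsup_d\operatorname{ess\,sup}\limsup_t\langle s\rangle_t$, which is finite by Lemma 5. We may assume $\bar s>0$. Fix $0<\epsilon<\min\{\lambda,\bar s\}$. Choose finitely many disjoint intervals $(h_i-\epsilon,h_i]$ whose endpoints are not atoms of $\nu$, and whose masses $\nu_i>0$ sum to 1. Let $q_i$ and $w_i$ correspond to the spectral projector of $H$ on the $i$th interval. Equations (10) and (16) give

$$\left\langle\frac{\nu_i/N'}{a+q_i}\right\rangle_t\le\langle w_i\psi_s(h_i)\rangle_t+o(1).$$

The average on the right is eventually bounded by a constant that does not depend on $a$. So $\langle1-w_i\rangle_t\le Ka/\nu_i+o(1)$. By the Cauchy–Schwarz inequality and Lemma 5, removing $w_i$ from the right-hand side costs at most $K\sqrt{a/\nu_i}+o(1)$.

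Fix $a$ small. Choose dimensions, runs, and times along which $\langle s\rangle_t\to\bar s$, the bound of Lemma 5 holds, and the $o(1)$ terms vanish. Eventually

$$0<\left\langle\frac{\nu_i/N'}{a+q_i}\right\rangle_t\le m_i:=\psi_{\bar s}(h_i)+\epsilon.$$

Put $\Gamma=\sum_i\nu_i(h_i-\epsilon)^2/m_i$ and $a_1=a\sum_ih_i^2$. At every state, $\sum_i(h_i-\epsilon)^2q_i\le s^{-2}$. So the Cauchy–Schwarz inequality gives

$$\Gamma^2\le(s^{-2}+a_1)\sum_i\frac{\nu_i^2(h_i-\epsilon)^2}{m_i^2(a+q_i)}.$$

Dividing by $s^{-2}+a_1$ and averaging yields $\Gamma\langle s^2/(1+a_1s^2)\rangle_t\le N'$. Moreover,

$$\langle s^2/(1+a_1s^2)\rangle_t^{1/2}\ge\langle s\rangle_t-\sqrt{a_1}\langle s^2\rangle_t.$$

Hence $(\bar s-\epsilon)^2\Gamma\le N'$ if $a$ was small enough.

Let $\epsilon\to0$. Positivity of the $m_i$ gives $\psi_{\bar s}(\lambda)\ge0$, and Fatou's lemma gives $\bar s^2\int h^2\psi_{\bar s}(h)^{-1}\nu(dh)\le N'$. Every $s\in(0,\bar s)$ therefore belongs to the set in Eq. (14), so $\bar s\le s_*$. ■

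## 4 Impact of the Parameters

The factor $v/(4g)$ in Eq. (15) is about $0.002$ at the settings $k=3$, $M=d$, $N=300$, $N'=75$ of Kabán et al. (2016). It vanishes as the population grows, which gives closed forms.

Let $N'/N\to\tau\in(0,1)$. Let $z_\tau$ be the standard normal $\tau$-quantile and $\phi$ the normal density. The moments of the truncated normal give $c\to c_\tau=\phi(z_\tau)/\tau$ and $\kappa\to\kappa_\tau=c_\tau(c_\tau+z_\tau)$.

**COROLLARY 1 (LARGE POPULATIONS):** *In the setting of Section 3.2, suppose that $\gamma:=k+1-\kappa_\tau(1+\beta)>0$. Take lower or upper limits as $t\to\infty$, then let $d\to\infty$, and then let $N\to\infty$.*

*(a) On the quadratics of Theorem 3 with $2\lambda<1+\beta$, the speed tends to $\gamma\lambda/(1+\beta-2\lambda)$.*

*(b) On those with $2\lambda>1+\beta$, the speed is asymptotic to*

$$\frac{(1+\beta)c_\tau^2N'}{2}\left(\int\frac{h^2\,\nu(dh)}{2h-1-\beta}\right)^{-1}.$$

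*(c) If $2\lambda<1+\beta$, the worst-case speed over class (F) tends to $\gamma\lambda/(1+\beta-2\lambda)$. This is Eq. (1), with $\chi=1/\lambda$.*

PROOF: We have $b\to1+\beta$, $2g\to\gamma$, and $v\to0$.

In (a), the first constraint in Eq. (14) reads $s<2g/(c(b-2\lambda))$. Each fixed $s$ below the limit of this bound eventually satisfies the second constraint. So $s_*\to\gamma/(c_\tau(1+\beta-2\lambda))$.

In (b), the first constraint always holds and $s_*\to\infty$. The second gives $(s_*/c)\int h^2(2h-b)^{-1}\nu(dh)\sim N'$. Both claims now follow from Theorem 3.

In (c), Theorem 2(b) gives the lower bound, since every small $\epsilon$ eventually satisfies Eq. (12). For the upper bound, take Hessians with a fraction $\epsilon$ of their eigenvalues equal to $\lambda$ and the rest equal to 1. Rescale them to trace $d$, apply (a), and let $\epsilon\to0$. ■

These results suggest the following guidelines for high dimensions. The numbers are evaluations of the limiting formulas at $\tau=1/4$, where $\kappa_\tau\approx0.758$.

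- **The divisor of the covariance matters.** With the maximum likelihood divisor, Theorem 1 applies even to Gaussian projections once $d\ge(k+1)(N'-1)$. For $k=3$ and $N'=75$, this means $d\ge296$.

- **The ensemble need not span the space.** For $k=3$ and large populations, $M_c\approx0.078d$, whereas spanning requires $M\ge d/3$.

- **On the sphere, spanning makes a large population useful.** For $\beta<1$, part (b) gives the speed $(1-\beta^2)c_\tau^2N'/2$. Here $c^2N'/2$ is the maximum of the classical progress rate $cs-s^2/(2N')$ (Beyer, 2001). So the ensemble attains the fraction $1-\beta^2$ of the progress rate of an optimally tuned step size. For $\beta>1$ and $\gamma>0$, the speed tends to the constant $\gamma/(\beta-1)$.

- **On ill-conditioned problems, $k$ and $M$ limit the speed.** The ellipse of Kabán et al. (2016) has $\lambda=(\ln10)/9$. Its limiting speed is about $0.6$ for $k=3$, $M=d/2$, about $1.7$ for $k=3$, $M=\infty$, and about $7.0$ for $k=15$, $M=d$. Those authors also found that larger $k$ and $M$ helped here, and attributed this to recovering the shape of the covariance. In our regime the gain comes from step-size control, since $k$ and $M$ enter only through the constants in Eq. (5).

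- **Too much inflation causes divergence.** At $s=2g/(bc)$, the integral expression in Eq. (14) equals $g/(bc^2)$. So if $g>bc^2N'$, then $\varphi_*<0$, and for large $d$ the algorithm diverges a.s. on the quadratics of Theorem 3.

## 5 Outlook and Future Work

Two ensembles that are almost equivalent as covariance estimators can have opposite long-run behaviour as optimisers. Gaussian projections slightly inflate the variance, while selection removes variance at a rate that a finite ensemble amplifies. The balance between these effects determines the critical ensemble size and the speed.

Several cases remain open. Our positive results keep $k$ and $N$ fixed as $d$ grows, and they give no explicit bound on how large $d$ must be. In particular, they do not explain why small ensembles were fastest on the sphere in the experiments of Kabán et al. (2016) at $d=100$ and $N=300$. We have not settled the case $g=0$, or the exact speed when the Hessian has isolated small eigenvalues. Finally, the benchmark runs of Kabán et al. used elitism. Elitism can change the dynamics of Gaussian EDAs substantially (Zhang et al., 2026), and it would need a separate analysis.

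## Appendix

The difficulty in Lemma 3 is that $\mathrm{Tr}\,\Sigma^+/\sigma^2$ fluctuates on the scale $\sqrt d$, while its mean is needed to within a negligible error.

PROOF OF LEMMA 3: For a set $J$ of $N'$ indices, let $\xi_J$ be the mean of $(x_j)_{j\in J}$, and put

$$T_J=\frac1n\sum_{j\in J}|x_j-\xi_J|^2=\frac1{N'}\sum_{j\in J}|x_j|^2-\frac1{nN'}\sum_{i\ne j\in J}x_i^Tx_j. \tag{17}$$

If $J_*$ is the selected set, then $\xi=\xi_{J_*}$ and $\ell=\frac12\log(T_{J_*}/d)$. The number of sets is fixed, so an $O(\cdot)$ bound valid for each fixed $J$ also holds for a random $J$.

*Step 1: Moment bounds.* By Lemma 2,

$$z^Tx_1=O(1),\qquad x_1^TBx_1=\mathrm{Tr}\,B+O(\sqrt d),\qquad x_1^Tx_2=O(\sqrt d).$$

For fixed $J$, the mean $\xi_J$ has the law of $x_1/\sqrt{N'}$, and the sample covariance has the law of $n^{-1}\sum_{j\le n}x_jx_j^T$. This gives the bounds on $\xi$. It also gives $T_J=d+O(\sqrt d)$, $\mathrm{Tr}(S^+)^2=1/n+O(d^{-1/2})$, and $|S^+e|=O(d^{-1/2})$. If $s<\sqrt d$, then $|e^+-e|\le2Ls|\xi|/d=O(s/\sqrt d)$, which proves the bound on $\delta^+$. That bound is trivial if $s=\sqrt d$.

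We can realise $x_j$ as $(kM)^{-1/2}\sum_iG_i^TG_iS^{1/2}z_{ij}$ with standard normal $z_{ij}$, or as a linear function of Gaussians if $M=\infty$. So $T_J$ is a polynomial of degree at most 6, and (T1) gives $\log(T_J/d)=O(1)$. The event $|T_J/d-1|>1/2$ has probability smaller than any power of $1/d$. Hence

$$\ell=\frac{T_{J_*}-d}{2d}-\frac{(T_{J_*}-d)^2}{4d^2}+O(d^{-3/2}). \tag{18}$$

All the moment bounds follow. They imply Eq. (7) when $s>d^{1/3}$, with $\vartheta=1$. So assume that $s\le d^{1/3}$, and write $s_1=1+s$.

*Step 2: Isolating the selected direction.* A subscript $C$ denotes conditioning on $C$. The ranking function $Y$ from the proof of Theorem 1 has $\nabla Y(0)=e$ and $\nabla^2Y(x)=(s/d)\nabla^2f(\mu+\sigma x)$. For $x\sim\mathcal N(0,C)$, define

$$\tilde e=\mathrm E_C\nabla Y(x),\qquad\rho(x)=Y(x)-\mathrm E_CY(x)-\tilde e^Tx,\qquad\omega=\sqrt{\tilde e^TC\tilde e}.$$

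Then $|\tilde e-e|\prec s_1/\sqrt d$. By Lemma 2, $\omega^2-1-(k+1)e^TSe\prec s_1/\sqrt d$. The event $\omega<1/2$ thus has probability smaller than any power of $1/d$, and by Step 1 we may discard it.

Put $u=C\tilde e/\omega$, $\zeta=\tilde e^Tx/\omega$, and $y=x-\zeta u$. Then $\zeta$ is standard normal and independent of $(C,y)$, and $|u|^2\le\|C\|\prec1$. Also

$$|\omega-1|+|u-Ce|\prec\delta+s_1/\sqrt d. \tag{19}$$

Both $\rho$ and $\nabla\rho$ have conditional mean zero, and $\|\nabla^2\rho\|\le Ls/d$. Applying (T2) to $\rho$ and to $u^T\nabla\rho$ gives $\rho\prec s_1/\sqrt d$ and $u^T\nabla\rho\prec s_1/d$. Let $r(y)=\mathrm E_C[\rho\mid y]/\omega$. Since $\partial_\zeta\rho=u^T\nabla\rho$, applying (T2) in $\zeta$ alone gives

$$\frac{Y-\mathrm E_CY}{\omega}-\zeta-r(y)\prec\frac{s_1}{d},\qquad r(y)\prec\frac{s_1}{\sqrt d}.$$

Let $J_1$ be the set selected by the scores $\zeta_j+r(y_j)$, and let $J_0$ be the set selected by the $\zeta_j$. Differences of these scores have bounded densities. Therefore

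$$\Pr\{J_*\ne J_1\}\prec s_1/d,\qquad\Pr\{J_1\ne J_0\}\prec s_1/\sqrt d.$$

Consider a quantity that is $\prec m$ for every fixed $J$. By Hölder's inequality, these two changes of the set alter its expectation by $\prec ms_1/d$ and $\prec ms_1/\sqrt d$, respectively.

*Step 3: The mean step and the second moment.* By Step 2 and Eq. (19),

$$\mathrm Ez^T\xi\simeq\mathrm Ez^T\xi_{J_0}=-c\,\mathrm Ez^Tu\simeq-cz^Te.$$

Let $T_J^y$ denote Eq. (17) with $y_j$ in place of $x_j$, so that $T_J-T_J^y\prec1$. The set $J_0$ is independent of $C$ and the $y_j$. So for any fixed $J$, Lemma 2 gives

$$\frac{\mathrm E(T_{J_*}-d)^2}{d}\simeq\frac{\mathrm E(T^y_{J_0}-d)^2}{d}\simeq\frac{\mathrm E(T_J-d)^2}{d}\simeq\frac{\mathrm{Var}(\mathrm{Tr}\,C)+\frac2n\mathrm E\,\mathrm{Tr}\,C^2}{d}\simeq4v. \tag{20}$$

*Step 4: The first moment.* Since $T_J-d=O(\sqrt d)$, Step 2 gives $\mathrm ET_{J_*}\simeq\mathrm ET_{J_1}$. In the difference $T_J-T_J^y$ we may further replace $J_1$ by $J_0$. As in Eq. (4), its conditional mean is then $(1-\kappa)|u|^2$.

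It remains to treat $T^y_{J_1}$. For $\mathbf r\in\mathbb R^N$, let $\pi_J(\mathbf r)$ be the probability that the scores $\zeta_j+\mathbf r_j$ select $J$. This is the Gaussian measure of a translated set. It therefore has bounded second derivatives, and $\partial_j\pi_J(0)=\mathrm E[\zeta_j1_{J_0=J}]$.

Let $\hat T_J=T_J^y-(\mathrm{Tr}\,C-|u|^2)$, which is conditionally centred and $\prec\sqrt d$. Taylor's formula gives

$$\mathrm E_C\hat T_{J_1}=\sum_J\mathrm E_C\left[\hat T_J\,\pi_J(r(y_1),\dots,r(y_N))\right]=\sum_{J,j}\partial_j\pi_J(0)\,\mathrm E_C[\hat T_Jr(y_j)]+\mathcal E,$$

where $\mathcal E\prec s_1^2/\sqrt d$. By Eq. (17),

$$\mathrm E_C[\hat T_Jr(y_j)]=1_{j\in J}\,\mathrm{Cov}_C(|y|^2,r(y))/N'.$$

By the definition of $c$, the double sum equals $-(c/\omega)\mathrm{Cov}_C(|y|^2,\rho)$. Since $|x|^2-|y|^2\prec1$, replacing $|y|^2$ by $|x|^2$ costs $\prec s_1/\sqrt d$. Two Gaussian integrations by parts give

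$$\mathrm{Cov}_C(|x|^2,\rho)=\frac sd\,\mathrm E_C\mathrm{Tr}\left(C^2\nabla^2f(\mu+\sigma x)\right).$$

By Lemma 2, the expectation of this expression is $\simeq b\vartheta s$. Here $\vartheta=1$ in class (Q), and $\vartheta=\mathrm E\,\mathrm{Tr}(C^2\nabla^2f)/\mathrm E\,\mathrm{Tr}\,C^2\in[\lambda,1]$ in class (F). Collecting terms, and using Eqs. (3) and (19) and Lemma 2,

$$\mathrm ET_{J_*}-d\simeq k+1-\kappa\,\mathrm E|u|^2-bc\vartheta s\simeq k+1-\kappa b-bc\vartheta s.$$

Substituting this and Eq. (20) into Eq. (18) proves Eq. (7). ■
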